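# Sharp Limits on How Far a Change Sign Can Precede the MDL Change Alarm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much earlier than the MDL change alarm any alarm for a *sign* of change can be raised. The change alarm fits a single abrupt step, so one may expect it to be far from optimal when the change is gradual. We determine the exact worst-case gap over all monotone changes, as the false alarm probability tends to zero. For one stream with an increasing Gaussian, Poisson, negative binomial or gamma mean, no equally reliable alarm can save more than a fraction $1/(4e)\approx 9.2\%$ of the delay of the change alarm. This holds even if it knows the onset and the shape of the change. The limit is $3-2\sqrt2$ for two streams and $5\sqrt5-11$ for three, and it increases to $1/(2e)$ with the number of streams. For a general one-parameter exponential family, we express the limit through the Chernoff information. All these limits are sharp. We further show that the 1st and 2nd differential MDL alarms, with their prescribed thresholds and comparable confidence parameters, asymptotically give no lead.

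## 1 Introduction

### 1.1 Motivation

Yamanishi, Xu, Yuki, Fukushima and Lin [1] proposed a monitoring scheme with two kinds of alarms. The *change alarm* is raised when splitting the data at one point shortens their codelength significantly. The *sign alarms* use the first and second differences of this saving, called the differential MDL change statistics (D-MDL). On COVID-19 case counts, a sign preceded about 64% of the change alarms, by about six days on average.

The value of a sign is measured there by its lead over the change alarm. It is therefore natural to ask how much lead is available. *At a given false alarm level, how far can any alarm precede the MDL change alarm?*

For an abrupt change, there is no first-order gain at the same level. For a gradual change the answer is not evident. The best single step may capture an arbitrarily small fraction of the information in a monotone change, which suggests that the change alarm could be arbitrarily late. We show that this large loss of information costs only a small loss of time, and we compute that loss.

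### 1.2 Significance of This Paper

The paper makes three contributions.

(1) *A limit that applies to every sign detector.* We reduce the largest possible lead to a deterministic extremal problem. The upper bound covers alarms that know the baseline, the onset and the shape of the change. It is approached by an alarm that knows none of them.

(2) *Exact values of the limit.* We solve the extremal problem for every one-parameter exponential family. We also solve it for any number of streams whose variances do not decrease with their means. The solutions give the whole trade-off between lead and false alarms.

(3) *Consequences for D-MDL.* We obtain the exact limits in the Gaussian model of [1], where both mean and variance are unknown. We show that the sign alarms of [1] do not attain them.

Table 1 lists the main values.

**Table 1. Largest fraction of the delay of the change alarm that an equally reliable alarm can save.**

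| Monotone change | Limit |
|---|---|
| One stream, variance nondecreasing in the mean | $1/(4e)\approx0.0920$ |
| Two such streams, or Gaussian mean and variance both increasing | $3-2\sqrt2\approx0.1716$ |
| Three such streams | $5\sqrt5-11\approx0.1803$ |
| Supremum over the number of such streams | $1/(2e)\approx0.1839$ |
| Supremum over all one-parameter exponential families | $1/e\approx0.3679$ |

### 1.3 Related Work

The MDL change statistic is due to Yamanishi and Miyaguchi [2], and its use with a growing window to Kaneko, Miyaguchi and Yamanishi [3]. Signs of change are studied in [1] and, for changes of model, in [4]. The leads reported in these papers are empirical.

Lorden [5] proved that the generalized likelihood ratio rule is first-order optimal for abrupt changes. Lai [6] gave general information bounds on the delay. Evolving post-change distributions were treated by Yakir, Krieger and Pollak [7], by Liang, Tartakovsky and Veeravalli [8], and recently by Huang, Lee and Xie [9]. In these works, the optimal delay is the time needed to accumulate a given amount of Kullback–Leibler (KL) divergence, and it is attained by detectors that model the evolution. Our Lemma S3 is their change-of-measure argument.

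Charts designed for steps have been evaluated under particular drifts, such as linear trends [10, 11]. To our knowledge, the worst-case delay of the single-step detector relative to the optimum, over all monotone changes, has not been determined.

Our one-stream proof uses classical majorization [12]. The same idea gives the well-known inequality $\sum_{i\le n}x_i^2\le(1+\frac14\log n)\max_s (x_1+\dots+x_s)^2/s$ for nonnegative decreasing sequences. With several streams no single profile majorizes all the others, and we use a different argument.

## 2 Proposed Framework

### 2.1 MDL Change Statistics and the Change Alarm

Consider a minimal exponential family
$$p_\theta(x)=\exp\{\theta^\top y(x)-\psi(\theta)\}\,p_0(x),\qquad\theta\in\Theta\subset\mathbb R^d .$$
The set $\Theta$ is compact and convex, and lies in the interior of the natural parameter space. The pre-change parameter is an interior point of $\Theta$. We take it as the origin and center $y$ so that $E_0y=0$. The statistics below do not depend on this choice.

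The normalized maximum likelihood (NML) codelength is
$$L_{\rm NML}(x_1^n)=-\log\max_{\theta\in\Theta}p_\theta(x_1^n)+\log C_n,\qquad C_n=\int\max_{\theta\in\Theta}p_\theta(x_1^n)\,dx_1^n ,$$
with a sum in the discrete case. The statistics of [1] are
$$n\Psi^{(0)}_{t,n}=L_{\rm NML}(x_1^n)-L_{\rm NML}(x_1^t)-L_{\rm NML}(x_{t+1}^n),$$
$$\Psi^{(1)}_{t,n}=\Psi^{(0)}_{t+1,n}-\Psi^{(0)}_{t,n},\qquad\Psi^{(2)}_{t,n}=\Psi^{(1)}_{t,n}-\Psi^{(1)}_{t-1,n}.$$
For a confidence parameter $\delta\in(0,1)$, the first *change alarm* of [1] occurs at
$$\tau=\min\Big\{n:\max_{1\le t<n}n\Psi^{(0)}_{t,n}>\epsilon_n\Big\},\qquad\epsilon_n=\Big(2+\frac d2+\delta\Big)\log n+\log\frac1\delta.\tag{1}$$

### 2.2 Definitions of Monotone Changes and Leads

Write $D$ for the KL divergence. Let $\Gamma:[0,1]^k\to\Theta$ be continuous and nonconstant, with $\Gamma(0)=0$. Suppose that $D(p_{\Gamma(u)}\|p_0)$ is nondecreasing in each coordinate of $u$. The associated *monotone class* $\mathcal F$ consists of all *profiles* $f=\Gamma\circ u$, where $u:(0,\infty)\to[0,1]^k$ is nondecreasing in each coordinate. Jumps and flat parts are allowed.

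Given an onset $\nu$ and a profile $f$, the data are independent, with $x_1,\dots,x_\nu\sim p_0$ and $x_{\nu+i}\sim p_{f(i)}$. We write $P$ for this law and $P_0$ for the law without change.

A *scenario* is a sequence of quadruples $(\delta,\nu,H,f)$, with positive integers $\nu,H$ and $f\in\mathcal F$, along which the threshold $b=\epsilon_\nu$ satisfies
$$H=o(\nu),\qquad\log H=o(b),\qquad\frac1b\sum_{i\le H}D(p_{f(i)}\|p_0)\to\infty.\tag{2}$$
Thus the change becomes evident within a horizon $H$ that is short compared with the history. All limits are taken along the sequence, and $b\to\infty$. The profile may vary along the sequence, so increasingly slow changes are included. We call the scenario *strict* if $b\sim\log(1/\delta)$.

An *alarm* is a stopping time $\zeta$, which may depend on $p_0$ and on the whole quadruple. It has *level* $\kappa\in(0,1]$ if
$$P_0(\nu<\zeta\le\nu+H)\le e^{-\kappa b+o(b)}.\tag{3}$$
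In a strict scenario $\tau$ itself has level 1 (see Section S1). Hence $\kappa=1$ means that $\zeta$ is as reliable as the change alarm, and smaller $\kappa$ permits more false alarms.

The *lead* of $\zeta$ is the fraction of the delay that it saves:
$$\operatorname{lead}(\zeta)=1-\frac{\zeta-\nu}{\tau-\nu}\quad\text{if }\nu<\zeta<\tau,$$
and it is $0$ otherwise.

### 2.3 The Lead Limit

For a profile $f$ and real $T,U>0$, put
$$I_f(T)=\int_0^TD(p_{f(s)}\|p_0)\,ds,$$
$$M_f(U)=\max_{\theta\in\Theta}\ \max_{0\le r\le r'\le U}\int_r^{r'}\{D(p_{f(s)}\|p_0)-D(p_{f(s)}\|p_\theta)\}\,ds.\tag{4}$$
The first quantity is all the information available by time $T$. The second is the most that one step can extract by time $U$. We define the *lead limit* by
$$\Lambda_{\mathcal F}(\kappa)=\sup\Big\{1-\frac TU:\ f\in\mathcal F,\ 0<T\le U,\ I_f(T)\ge\kappa M_f(U)>0\Big\}.\tag{5}$$

For sharpness we use ordinary MDL segmentation. Let $\zeta_\kappa$ be the first $n$ at which some $j\ge1$ and $0=t_0<t_1<\dots<t_{j+1}=n$ satisfy
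$$L_{\rm NML}(x_1^n)-\sum_{i=0}^jL_{\rm NML}(x_{t_i+1}^{t_{i+1}})>\kappa\log\frac1\delta+\log C_n+(j+3)\log n.\tag{6}$$

**Theorem 2.1.** *Let $\mathcal F$ be a monotone class, $\kappa\in(0,1]$ and $\varepsilon>0$.*

*(i) In every scenario, every alarm $\zeta$ of level $\kappa$ satisfies*
$$P\{\operatorname{lead}(\zeta)>\Lambda_{\mathcal F}(\kappa)+\varepsilon\}\to0 .$$

*(ii) For i.i.d. data from any $p_\theta$ with $\theta\in\Theta$, the probability that $\zeta_\kappa$ is ever raised is at most $\delta^\kappa$. Moreover, there is a strict scenario in which*
$$P\{\operatorname{lead}(\zeta_\kappa)>\Lambda_{\mathcal F}(\kappa)-\varepsilon\}\to1 .$$

(See Section S2 of the supplementary material for the proof.)

Thus $\Lambda_{\mathcal F}(\kappa)$ is exactly the room that the change alarm leaves for sign detection.

## 3 Result I: Exact Lead Limits

### 3.1 One Data Stream

Let $d=1$ and fix $\bar\theta>0$ in $\Theta$. Let $\mathcal F$ consist of all nondecreasing profiles with values in $[0,\bar\theta]$. Decreasing changes are covered by replacing $y$ with $-y$.

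Put $\bar D=D(p_{\bar\theta}\|p_0)$. For $z\in(0,\bar D]$, take the $\theta>0$ with $D(p_\theta\|p_0)=z$, and denote its Chernoff information from the baseline by
$$\operatorname{Ch}(z)=-\min_{0\le\alpha\le1}\log\int p_\theta^\alpha\,p_0^{1-\alpha}.$$

**Theorem 3.1.** *For every one-parameter exponential family and every $\kappa\in(0,1]$,*
$$\Lambda_{\mathcal F}(\kappa)=\sup_{0<u\le v\le\bar D}\ \frac uv\Big\{1-\kappa+\int_u^v\frac{\operatorname{Ch}(z)}{z^2}\,dz\Big\}.\tag{7}$$

For many families, (7) reduces to the same function:
$$\Lambda_1(\kappa)=\max_{\ell\ge0}e^{-\ell}\Big(1-\kappa+\frac\ell4\Big)=\begin{cases}1-\kappa,&\kappa\le3/4,\\[2pt] \frac14e^{3-4\kappa},&\kappa\ge3/4.\end{cases}\tag{8}$$

**Corollary 3.2.** *We always have $\Lambda_1(\kappa)\le\Lambda_{\mathcal F}(\kappa)\le e^{-\kappa}$.*

*(a) If the variance $\psi''$ is nondecreasing on $[0,\bar\theta]$, then $\Lambda_{\mathcal F}(\kappa)=\Lambda_1(\kappa)$. In particular, $\Lambda_{\mathcal F}(1)=1/(4e)$.*

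*(b) For a decreasing Gaussian variance with known mean, $\Lambda_{\mathcal F}(\kappa)\to e^{-\kappa}$ as the smallest permitted variance tends to zero.*

(See Section S3 for the proofs.)

Part (a) covers a Gaussian mean and increasing Poisson, negative binomial and gamma means. For all of them, the delay of the change alarm is asymptotically within a factor $4e/(4e-1)\approx1.101$ of the optimum, whatever the monotone profile.

The two branches of (8) have different meanings. The lead $1-\kappa$ is already available for an abrupt change, because a less reliable alarm needs less evidence. Gradual changes offer more than this only when $\kappa>3/4$.

### 3.2 Several Data Streams

Now let the model be a product of $k\ge2$ one-parameter families, with $\Theta$ a product of intervals. An example is a vector of independent case counts from $k$ regions. The change alarm uses one split point for the whole vector. Let $\mathcal F$ consist of all profiles whose $j$th coordinate is nondecreasing with values in $[0,\bar\theta_j]$, where $\bar\theta_j>0$. The coordinates may start to move at different times.

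**Theorem 3.3.** *Suppose that each of the $k$ families satisfies the condition of Corollary 3.2(a). Then, for every $\kappa\in(0,1]$, the lead limit equals*
$$\Lambda_k(\kappa)=\max_{\ell\ge0}\ e^{-\ell}\Big\{1-\kappa+(k-1)\tanh\frac{\ell}{2(k-1)}\Big\}.\tag{9}$$
*In particular, $\Lambda_2(1)=3-2\sqrt2$, $\Lambda_3(1)=5\sqrt5-11$, and $\Lambda_k(1)\uparrow1/(2e)$.*

(See Section S4 for the proof.)

The extremal changes differ in kind from those for one stream. With one stream, the extremal profile at $\kappa=1$ contains a continuous rise. With two or more, each stream makes a single jump, and the jumps are staggered in time.

## 4 Result II: Applications to the Hierarchical D-MDL Algorithm

### 4.1 Gaussian Modeling

The Gaussian model of [1] has both mean and standard deviation unknown, within a rectangle on which $\sigma\ge\sigma_{\min}>0$. This rectangle is convex in the natural parameters. The change alarm fits both parameters, whichever of them actually moves.

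**Theorem 4.1.** *In this model, the lead limit is as follows.*

*(a) It is $\Lambda_1(\kappa)$ if only the mean increases, or if only the variance increases.*

*(b) It is $\Lambda_2(\kappa)$ if the mean and the variance both increase, along arbitrary monotone paths.*

*(c) If only the variance decreases, with $\sigma$ allowed to reach $\sigma_{\min}$, it tends to $e^{-\kappa}$ as $\sigma_{\min}\to0$.*

(See Section S5 for the proofs of the results of Section 4.)

Case (b) describes an outbreak in which the counts become both larger and more variable. An equally reliable sign can then save at most about 17.2% of the delay.

### 4.2 The 1st and 2nd D-MDL Alarms

With a window of length $n$, the algorithm of [1] raises a sign alarm if, for some $t$,
$$n\Psi^{(1)}_{t,n}>d\log\frac n2+\log\frac1{\delta_1}\qquad\text{or}\qquad n\Psi^{(2)}_{t,n}>2\Big(d\log\frac n2+\log\frac1{\delta_2}\Big).$$
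Let $\zeta_{\rm D}$ be the first such $n$, with the codelength of Section 2.1. Put $\delta'=\max(\delta_1,\delta_2)<1$.

**Theorem 4.2.** *There are constants $A,c>0$, depending only on the model, such that for independent data with arbitrary parameters in $\Theta$,*
$$P(\zeta_{\rm D}\le N)\le AN(\delta')^{c}\qquad\text{for all }N.$$
*Consequently, suppose that $\Lambda_{\mathcal F}(1)<1$ and that $\delta'\le\delta^\kappa$ for a fixed $\kappa>0$. Then $P(\zeta_{\rm D}\le\tau)\to0$ in every strict scenario.*

The reason is that moving the split point by one step reassigns one observation. The differences therefore cannot accumulate evidence beyond what that observation carries.

This does not contradict the leads observed in [1]. There $\delta=0.05$, while $\delta_1,\delta_2$ were fitted to data and allowed to be as large as $0.99$.

Theorem 2.1(i) also applies when $\delta$ is fixed and $\nu\to\infty$. Suppose that the probability in (3) is $\nu^{-1+o(1)}$. The alarm then has level $\kappa=1/(2+d/2+\delta)<1/2$, and both (8) and (9) equal $1-\kappa$. A large lead is not excluded in this regime, but the bound is the same as for an abrupt change.

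### 4.3 Case Study

Particular profiles may leave less room than the worst case.

**Proposition 4.3.** *Consider a scenario in the Gaussian model with baseline $N(0,1)$, in which $x_{\nu+i}\sim N(\mu_i,1)$ for $i\le H$. Let $\zeta$ have level 1.*

*(a) If $\mu_i=ci$, then $P\{\operatorname{lead}(\zeta)>0.039\}\to0$.*

*(b) If $\mu_i=c\,2^{i/\Delta}$ and $c^2\Delta=o(b)$, then $P\{\nu<\zeta<\tau-0.15\Delta\}\to0$.*

*Here $c,\Delta>0$ vary along the scenario.*

When exponential growth emerges slowly from noise, an equally reliable sign thus gains at most $0.15$ of one doubling time. The efficiency constant $0.8145$ behind (b) is familiar from the analysis of exponentially weighted charts [13].

## 5 Conclusion

We have determined how far a sign alarm can precede the MDL change alarm under monotone changes. At equal reliability, the limit is $1/(4e)$ of the delay for the usual one-stream models. It is $3-2\sqrt2$ for the Gaussian model with increasing mean and variance. MDL segmentation approaches these limits, whereas the D-MDL sign alarms with their prescribed thresholds do not.

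The results are first-order asymptotic statements for independent data with a long pre-change history, and we have not reanalyzed the COVID-19 data. Second-order corrections and short histories remain to be studied.

---

# Supplementary Material

- Section S1 collects the probabilistic estimates.
- Section S2 proves Theorem 2.1.
- Section S3 proves Theorem 3.1 and Corollary 3.2.
- Section S4 proves Theorem 3.3.
- Section S5 proves the results of Section 4.

## S1 Preliminary Estimates

Throughout, $A$ denotes constants that depend only on the model. Choose $r_0>0$ so that $\Theta+[-r_0,r_0]^d$ lies in the interior of the natural parameter space. On this set, the eigenvalues of $\nabla^2\psi$ lie in some interval $[c_1,c_2]$ with $c_1>0$. Hence
$$E_\theta\exp\{v^\top(y-\nabla\psi(\theta))\}\le e^{c_2|v|^2/2}\qquad(\theta\in\Theta,\ \|v\|_\infty\le r_0).\tag{10}$$

Define $\phi(m)=\max_{\theta\in\Theta}\{\theta^\top m-\psi(\theta)\}\ge0$. Then $\phi(\nabla\psi(\theta))=D(p_\theta\|p_0)$. The integrand in the definition of $M_f$ equals $\theta^\top\nabla\psi(f(s))-\psi(\theta)$, so
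$$M_f(U)=\sup_{0\le r<r'\le U}(r'-r)\,\phi\Big(\frac1{r'-r}\int_r^{r'}\nabla\psi(f(s))\,ds\Big).\tag{11}$$

Put $S_n=\sum_{i\le n}y(x_i)$ and $Q_{t,n}=(n-t)\phi\big((S_n-S_t)/(n-t)\big)$. Let $\bar Q_{t,n}$ be the same expression with $S$ replaced by its mean. Then
$$n\Psi^{(0)}_{t,n}=Q_{0,t}+Q_{t,n}-Q_{0,n}+\log\frac{C_n}{C_tC_{n-t}}.\tag{12}$$

**Lemma S1.** *(a) We have $\phi(m)\le|m|^2/(2c_1)$. On the convex hull of $\nabla\psi(\Theta)$, we also have $\phi(m)\ge c_3|m|^2$ for some $c_3>0$. With $N_n=S_n-ES_n$,*
$$\Big|\sqrt{Q_{t,n}}-\sqrt{\bar Q_{t,n}}\Big|\le\frac{|N_n-N_t|}{\sqrt{2c_1(n-t)}}.\tag{13}$$

*(b) We have $1\le C_n\le C_{n+1}\le C_1C_n$ and $C_n\le An^{d/2}$.*

*Proof.* (a) Let $\theta^*$ attain $\phi(m)$. Strong concavity on the convex set $\Theta$ gives
$$\theta^\top m-\psi(\theta)\le\phi(m)-\tfrac{c_1}2|\theta-\theta^*|^2\qquad(\theta\in\Theta).$$
Taking $\theta=0$ yields $|\theta^*|^2\le2\phi(m)/c_1$. Adding $\theta^\top v$ to both sides and maximizing yields
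$$\phi(m+v)\le\phi(m)+|\theta^*||v|+\frac{|v|^2}{2c_1}\le\Big(\sqrt{\phi(m)}+\frac{|v|}{\sqrt{2c_1}}\Big)^2 .$$
This proves (13) and, since $\phi(0)=0$, the upper bound. For the lower bound, take $\theta$ to be a small fixed multiple of $m$ and use $\psi(\theta)\le c_2|\theta|^2/2$.

(b) The bound $C_n\ge1$ is immediate. For $C_n\le C_{n+1}$, evaluate $p_\theta(x_1^{n+1})$ at the maximizer for $x_1^n$ and integrate. For $C_{n+1}\le C_1C_n$, maximize the two factors separately.

Next choose $O(n^{d/2})$ points $\theta'\in\Theta$ so that every $\theta\in\Theta$ is within sup-distance $r=r_0/\sqrt n$ of one of them. For such a pair, convexity of $\psi$ gives
$$p_\theta(x_1^n)\le p_{\theta'}(x_1^n)\exp\{r\|S_n-n\nabla\psi(\theta')\|_1\}.$$
By (10), the right side has integral at most $2^de^{c_2dr_0^2/2}$. Summing over $\theta'$ completes the proof. ∎

We also need the coding bound used in [1, 2]. Fix a partition of $x_1^n$ into segments. On the event that it saves more than $h$ nats,
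$$p_\theta(x_1^n)\le C_ne^{-L_{\rm NML}(x_1^n)}\le C_ne^{-h}\prod_{\text{segments}}e^{-L_{\rm NML}(\text{segment})}.$$
The product is a probability density. Therefore, under i.i.d. sampling from any $p_\theta$ with $\theta\in\Theta$,
$$\Pr(\text{the partition saves more than }h)\le C_ne^{-h}.\tag{14}$$
By (1) and a union bound, $P_0(\tau\le2\nu)\le A\delta\log(2\nu)$. So $\tau$ has level 1 in strict scenarios.

In the next two lemmas we replace $f$ by $s\mapsto f(\lceil s\rceil)$. This profile belongs to $\mathcal F$ and gives the same data law. We fix $\eta>0$.

**Lemma S2.** *In any scenario, if the integers $U=O(H)$ satisfy $M_f(U)\ge(1+\eta)b$, then $P(\tau\le\nu+U)\to1$.*

*Proof.* Write $M=M_f(U)$. The integrand in the definition of $M_f$ is constant on unit intervals, so the maximum is attained at integer endpoints. Thus $\bar Q_{t,n}=M$ for some integers $\nu\le t<n\le\nu+U$. Since $E|N_n-N_t|^2\le dc_2(n-t)$, (13) gives $\sqrt{Q_{t,n}}=\sqrt M+O_P(1)$.

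By Lemma S1(a),
$$|ES_n|^2\le(n-\nu)\bar Q_{\nu,n}/c_3\le UM/c_3 .$$
Hence $\bar Q_{0,n}=O(UM/\nu)=o(M)$, and (13) gives $Q_{0,n}=o_P(M)$.

Finally, $Q_{0,t}\ge0$, $C_n\ge C_t$ and $\log C_{n-t}=o(b)$. So (12) yields $n\Psi^{(0)}_{t,n}\ge(1-o_P(1))M$, whereas $\epsilon_n=b+o(1)$. ∎

**Lemma S3.** *Let $\zeta$ have level $\kappa$. If the integers $T\le H$ satisfy $I_f(T)\le(\kappa-\eta)b$, then $P(\nu<\zeta\le\nu+T)\to0$.*

*Proof.* Let $Z$ be the log-likelihood ratio of $P$ to $P_0$ on $x_1^{\nu+T}$. Its mean is $I_f(T)$. Its variance is at most $c_2\sum_{i\le T}|f(i)|^2\le(2c_2/c_1)I_f(T)=O(b)$. With $h=(\kappa-\eta/2)b$,
$$P(\nu<\zeta\le\nu+T)\le e^hP_0(\nu<\zeta\le\nu+T)+P(Z>h).$$
The first term tends to zero by (3), and the second by Chebyshev's inequality. ∎

## S2 Proof of Theorem 2.1

Write $\Lambda=\Lambda_{\mathcal F}(\kappa)$.

**Part (i).** We may assume that $\Lambda<1$ and that $f$ is constant on each $(i-1,i]$. Fix $\eta\in(0,\kappa)$, and let $T$ be the least integer with $I_f(T)>(\kappa-\eta)b$. By (2), eventually $T\le H$. Also $T\to\infty$, because the divergence is bounded on $\Theta$. By Lemma S3, $P(\nu<\zeta<\nu+T)\to0$.

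Put
$$T'=\frac{\kappa(1+\eta)}{\kappa-\eta}\,T,\qquad U=\Big\lfloor\frac{T'}{1-\Lambda}\Big\rfloor+1 .$$
The function $I_f$ is convex and vanishes at $0$, so $I_f(T')\ge\kappa(1+\eta)b$. We have $1-T'/U>\Lambda$ and $M_f(U)>0$. Definition (5) therefore forces
$$M_f(U)>I_f(T')/\kappa\ge(1+\eta)b .$$
By Lemma S2, $P(\tau\le\nu+U)\to1$. Hence, with probability tending to one,
$$\operatorname{lead}(\zeta)\le1-\frac TU=1-\frac{(1-\Lambda)(\kappa-\eta)}{\kappa(1+\eta)}+o(1).$$
Taking $\eta$ small proves (i).

**Part (ii).** There are at most $n^j$ partitions with $j$ cuts. By (6) and (14), the false alarm probability is at most
$$\sum_{n\ge2}\ \sum_{1\le j<n}n^j\,\delta^\kappa n^{-j-3}\le\delta^\kappa .$$

For the second claim, choose $f,T,U$ as in (5) with $1-T/U>\Lambda-\varepsilon$. We make three modifications, each of which preserves this inequality.

1. Increase $T$ slightly, so that $I_f(T)>\kappa M_f(U)$.
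2. Write $f=\Gamma\circ u$ and round the coordinates of $u$ down to a fine grid. By uniform continuity, $I_f(T)$ and $M_f(U)$ change arbitrarily little. Now $f$ has finitely many steps.
3. Rescale time. This multiplies both quantities by the same factor, so we can arrange $M_f(U)<1$ and $I_f(T)>\kappa$.

For integers $B\to\infty$, take $\delta=e^{-B}$, $H=B^2$, $\nu=B^3$ and the profile $s\mapsto f(s/B)$. This is a strict scenario.

Apply Chernoff's bound to each coordinate of $N_n-N_t$, using (10) with parameter $\pm r_0/\sqrt{n-t}$. A union bound shows that, with probability tending to one,
$$|N_n-N_t|\le A\sqrt{n-t}\,\log\nu\qquad\text{for all }0\le t<n\le2\nu .$$
We work on this event.

Let $t<n\le\nu+BU$. For each $\theta$, the sum defining $\bar Q_{t,n}$ has pre-onset terms $-\psi(\theta)\le0$. Its remaining terms add up to $B$ times an integral as in the definition of $M_f(U)$, with error $O(1)$. Hence, uniformly,
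$$\bar Q_{t,n}\le BM_f(U)+O(1).$$
Lemma S1(a) also gives $\bar Q_{0,n}=O(B^2/\nu)=o(1)$. By (13), $Q_{t,n}=\bar Q_{t,n}+o(B)$ uniformly. Thus (12) yields
$$n\Psi^{(0)}_{t,n}\le BM_f(U)+o(B)<B\le\epsilon_n,$$
and so $\tau>\nu+BU$.

Now take $n=\nu+\lfloor BT\rfloor$. Cut the data at $\nu$ and wherever the parameter changes. The number of cuts is bounded, and the values $\bar Q$ of the segments add up to $BI_f(T)+O(1)$. The left side of (6) is therefore $BI_f(T)+o(B)$, while its right side is $\kappa B+o(B)$. Hence $\zeta_\kappa\le\nu+BT$.

Finally, $P(\zeta_\kappa\le\nu)\le\delta^\kappa\to0$. So $\operatorname{lead}(\zeta_\kappa)\ge1-T/U$ with probability tending to one. ∎

## S3 Proofs of Theorem 3.1 and Corollary 3.2

We use Hardy's lemma in the following form. If $\int_a^sh_1\le\int_a^sh_2$ for all $s\in[a,U]$, and $\beta\ge0$ is bounded and nonincreasing, then $\int_a^U\beta h_1\le\int_a^U\beta h_2$. It follows by writing $\beta$ as a mixture of indicators of initial intervals.

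### Proof of Theorem 3.1

On $[0,\psi'(\bar\theta)]$, the function $\phi$ is increasing and convex, and $\phi'(\psi'(\theta))=\theta$. For $z\in(0,\bar D]$, let $\theta=\theta(z)$ be the positive parameter with divergence $z$, and let $m(z)=\psi'(\theta)$. Then $\phi(m(z))=z$ and $m'(z)=1/\theta$. Define
$$\gamma(z)=m(z)-\frac z\theta=\frac{\psi(\theta)}\theta .$$
By strict convexity of $\psi$, the function $\gamma$ is increasing and $0<\gamma(z)<m(z)$. Consequently,
$$\operatorname{Ch}(z)=\max_{0\le\alpha\le1}\{\alpha\theta\gamma(z)-\psi(\alpha\theta)\}=\phi(\gamma(z))<z.\tag{15}$$

*Upper bound.* Let $f,T,U$ be as in (5), and put $M=M_f(U)$ and $a=U-T$. We may assume $a>0$. Let $c=\psi'(f(T))$ and $v=\phi(c)>0$. Reverse time and truncate at $c$:
$$g(s)=\min\{c,\psi'(f(U-s))\},\qquad G(s)=\int_0^sg .$$
Then $g$ is nonincreasing, $g=c$ on $(0,a]$, and $I_f(T)=\int_a^U\phi(g)$. By (11), $s\phi(G(s)/s)\le M$ for $0<s\le U$. In particular, $s_0:=M/v\ge a$.

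If $s_0\ge U$, then $\kappa M\le Tv\le TM/U$. Thus $1-T/U\le1-\kappa$, which is the value in (7) at $u=v$.

Otherwise put $u=M/U<v$, and define
$$g^*(s)=\begin{cases}c,&s\le s_0,\\ \gamma(M/s),&s_0<s\le U.\end{cases}$$
Its integral $G^*(s)=\int_0^sg^*$ equals $cs$ for $s\le s_0$, and $s\,m(M/s)$ afterwards. So $G\le G^*$, with equality at $a$.

Convexity gives $\phi(g)-\phi(g^*)\le\phi'(g)(g-g^*)$. The weight $\phi'(g)$ is nonnegative and nonincreasing. By Hardy's lemma and (15),
$$\kappa M\le\int_a^U\phi(g)\le\int_a^U\phi(g^*)=M\Big\{1-\frac aU\cdot\frac vu+\int_u^v\frac{\operatorname{Ch}(z)}{z^2}\,dz\Big\}.\tag{16}$$
Solving for $a/U=1-T/U$ gives the upper bound.

*Lower bound.* Fix $u$, and let $J(v)$ be the expression in braces in (7). By (15), $J(v)/v$ has a negative derivative wherever $J(v)\ge1$. Since $J(u)<1$, the supremum may be restricted to pairs with $J(v)\le1$.

For such a pair, set
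$$M=1,\qquad c=m(v),\qquad s_0=1/v,\qquad U=1/u,\qquad a=J(v)/v .$$
Then $a\le s_0$ and $a<U$. The function $g^*$ is nonincreasing. Hence $\psi'(f(U-s))=g^*(s)$ defines a profile in $\mathcal F$, which we extend as a constant from time $U$ on.

Among intervals of a given length, the one ending at $U$ is best in (11). So $M_f(U)=1$. The equality in (16) gives $I_f(U-a)=\kappa$, and $a/U=(u/v)J(v)$. ∎

### Proof of Corollary 3.2

Write $\ell=\log(v/u)$. As $z\to0$, we have $\gamma(z)\sim m(z)/2$, and $\phi(m)\sim m^2/(2\psi''(0))$ as $m\to0$. Thus $\operatorname{Ch}(z)/z\to1/4$. Letting $v\to0$ with $\ell$ fixed in (7) gives $\Lambda_{\mathcal F}\ge\Lambda_1$. By (15),
$$\Lambda_{\mathcal F}(\kappa)\le\max_{\ell\ge0}e^{-\ell}(1-\kappa+\ell)=e^{-\kappa}.$$

(a) Since $\phi''(\psi'(\theta))=1/\psi''(\theta)$, the function $\phi''$ is nonincreasing. Hence
$$\phi'(m)^2=2\int_0^m\phi'\phi''\ge2\phi(m)\phi''(m),$$
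which says that $\sqrt\phi$ is concave. Its tangent at $m(z)$ gives
$$\sqrt{\phi(\gamma(z))}\le\sqrt z-\frac\theta{2\sqrt z}\cdot\frac z\theta=\frac{\sqrt z}2 .$$
So $\operatorname{Ch}(z)\le z/4$, and (7) gives $\Lambda_{\mathcal F}\le\Lambda_1$.

(b) Take $p_0=N(0,1)$ and $y=1-x^2$. At variance $w<1$, we have $m=1-w$ and $\theta=(1/w-1)/2$. The divergence is
$$z=\chi(w):=\tfrac12(w-1-\log w).$$
It follows that $1-\gamma(z)=w\log(1/w)/(1-w)$. Therefore
$$\operatorname{Ch}(z)/z=\chi(1-\gamma(z))/\chi(w)\to1\qquad(w\to0).$$
In (7), take $v=\bar D\to\infty$ and $u=e^{-\kappa}v$. The value tends to $e^{-\kappa}$. ∎

## S4 Proof of Theorem 3.3

Put $\omega(\ell)=(k-1)\tanh\{\ell/(2(k-1))\}$. The main step is an inequality for $k$ monotone functions. We assign one point, called a pivot, to each function, and then build a single weight adapted to all the pivots.

**Lemma S4.** *Let $g\ge0$ be bounded, nonincreasing and left-continuous on $(0,U]$. Let $G(s)=\int_0^sg$ and $0<a<U$. There is a pivot $p\in[\min(2a,U),U]$ such that*
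$$\int_a^pg^2\le(p-a)\frac{G(p)^2}{p^2},\qquad\text{and}\qquad g(s)\le\frac{G(s)}{8a}\quad(p<s\le U).\tag{17}$$

*Proof.* Let $p$ be the supremum of the points $s\in(0,U]$ at which
$$s^2g(s)\ge(s-2a)G(s).$$
Every $s\le\min(2a,U)$ has this property, and so does $p$, by left-continuity. For $s>p$, we have $g(s)<(s-2a)G(s)/s^2\le G(s)/(8a)$. This is the second claim.

For the first, put $c=G(a)/a$, $z=g(p)$, $\bar g=G(p)/p$ and $w=a/p$. Let $\xi$ be the average of $g$ on $[a,p]$. Then $\bar g-\xi=w(c-\xi)\ge0$. The defining property of $p$ gives $z\ge(1-2w)\bar g$. Hence
$$\xi-z\le w(\bar g+\xi)-(1-w)(\bar g-\xi)\le w(\bar g+\xi).$$
On $[a,p]$ we have $(c-g)(g-z)\ge0$. Averaging this inequality gives
$$\frac1{p-a}\int_a^pg^2\le\xi^2+(c-\xi)(\xi-z)\le\xi^2+(\bar g-\xi)(\bar g+\xi)=\bar g^2 .\qquad∎$$

**Lemma S5.** *Let $k\ge2$, and let $g_1,\dots,g_k\ge0$ be bounded and nonincreasing on $(0,U)$. Suppose that their integrals $G_j(s)=\int_0^s g_j$ satisfy $\sum_jG_j(s)^2\le Ms$ for all $s\le U$. If $U/6\le a<U$, then for some $\ell\ge0$,*
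$$\sum_j\int_a^Ug_j^2\le M\Big\{1-\frac aUe^\ell+\omega(\ell)\Big\}.\tag{18}$$

*Proof.* Take left-continuous versions of the $g_j$ on $(0,U]$. Order them so that their pivots satisfy $r_1\le\dots\le r_k$. If $U\le2a$, all pivots equal $U$, and summing (17) gives (18) with $\ell=0$.

Assume now that $U>2a$, so that $r_1\ge2a$. Define
$$\beta(s)=\begin{cases}(r_1-a)/r_1^2,&0<s\le r_1,\\ 1/(r_{j-1}+r_j),&r_{j-1}<s\le r_j\quad(2\le j\le k),\\ 1/(16a),&r_k<s\le U.\end{cases}$$
This weight is nonincreasing, because $(r_1-a)/r_1^2\ge1/(2r_1)$ and $1/(2U)\ge1/(12a)$. By construction,
$$\int_0^{r_j}2s\beta(s)\,ds=r_j-a\qquad(1\le j\le k).$$

Fix $j$. Concavity of $G_j$ gives $G_j(s)^2\ge s^2G_j(r_j)^2/r_j^2$ on $[0,r_j]$. By Hardy's lemma and (17),
$$\int_0^{r_j}\beta\,(G_j^2)'\ge(r_j-a)\frac{G_j(r_j)^2}{r_j^2}\ge\int_a^{r_j}g_j^2 .$$
On $(r_j,U]$, (17) gives $\beta\,(G_j^2)'\ge g_jG_j/(8a)\ge g_j^2$ almost everywhere. We add these two bounds, sum over $j$, and apply Hardy's lemma again:
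$$\sum_j\int_a^Ug_j^2\le\int_0^U\beta\,\Big(\sum_jG_j^2\Big)'\le M\int_0^U\beta .$$
The last integral is
$$\int_0^U\beta=1-\frac a{r_1}+\sum_{j=2}^k\frac{r_j-r_{j-1}}{r_j+r_{j-1}}+\frac{U-r_k}{16a}.\tag{19}$$

The right side of (19) is nondecreasing in $r_k\in[r_{k-1},U]$. Indeed, $r\mapsto2r/(U+r)^2$ increases on $[0,U]$, and we have $r_{k-1}\ge2a$ and $U\le6a$. So the derivative in $r_k$ is
$$\frac{2r_{k-1}}{(r_k+r_{k-1})^2}-\frac1{16a}\ge\frac{4a}{(U+2a)^2}-\frac1{16a}\ge0 .$$
We may therefore replace $r_k$ by $U$ in (19).

Put $\ell=\log(U/r_1)$. Each term of the sum in (19) equals $\tanh\{\frac12\log(r_j/r_{j-1})\}$. By concavity of $\tanh$ on $[0,\infty)$, the sum is at most $\omega(\ell)$. Since $a/r_1=(a/U)e^\ell$, we obtain (18). ∎

*Special values.* Put $q=e^{\ell/(k-1)}$. Then
$$\Lambda_k(1)=\max_{q\ge1}\frac{(k-1)(q-1)}{q^{k-1}(q+1)}.$$
The maximizer solves $(k-1)(q^2-1)=2q$. For $k=2$ it is $1+\sqrt2$, and the value is $3-2\sqrt2$. For $k=3$ it is $(1+\sqrt5)/2$, and the value is $2q^{-5}=5\sqrt5-11$.

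As $k$ increases, $\omega(\ell)$ increases to $\ell/2$. Hence $\Lambda_k(1)\uparrow1/(2e)$. Moreover,
$$\Lambda_k(\kappa)\ge\Lambda_2(1)=3-2\sqrt2>1/6.\tag{20}$$

*Upper bound.* For a product model, $\phi(m)=\sum_j\phi_j(m_j)$. Given $f\in\mathcal F$, put $h_j(s)=\{\phi_j(\psi_j'(f_j(s)))\}^{1/2}$. These functions are nonnegative and nondecreasing. Each $\sqrt{\phi_j}$ is concave, by the proof of Corollary 3.2(a). So (11) and Jensen's inequality give
$$I_f(T)=\int_0^T|h|^2,\qquad M_f(U)\ge\frac1s\Big|\int_{U-s}^Uh\Big|^2\quad(0<s\le U).\tag{21}$$

Let $f,T,U$ be as in (5), and put $a=U-T$. If $a/U<1/6$, then $a/U\le\Lambda_k(\kappa)$ by (20). Otherwise, apply Lemma S5 to $g_j(s)=h_j(U-s)$ with $M=M_f(U)$. It gives $\kappa\le1-(a/U)e^\ell+\omega(\ell)$ for some $\ell\ge0$. Again $a/U\le\Lambda_k(\kappa)$.

*Lower bound.* Let $\ell$ attain the maximum in (9), and set $U=e^\ell$ and $a=1-\kappa+\omega(\ell)$. Then $a/U=\Lambda_k(\kappa)$. If $\ell=0$, then $a=1-\kappa$. If $\ell>0$, stationarity gives $a=\omega'(\ell)\le1/2$. In both cases $0<a<1$.

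Put $r_0=0$. For $1\le j\le k$, put $r_j=e^{(j-1)\ell/(k-1)}$ and $W_j=1/(r_{j-1}+r_j)$, and let $W_{k+1}=0$. Define
$$g_j(s)=\sqrt{W_j-W_{j+1}}\ \mathbf 1\{s\le r_j\}.$$
Then $|g|^2=W_j$ on $(r_{j-1},r_j]$, and
$$\sum_jG_j(s)^2=\int_0^s2r|g(r)|^2\,dr .$$
This function equals $s$ at every $r_j$ and is convex between consecutive $r_j$. Therefore
$$\max_{0<s\le U}\frac1s\sum_jG_j(s)^2=1,\qquad\int_a^U|g|^2=1-a+\omega(\ell)=\kappa .$$

It remains to realize this example in the given model. Let $h(s)=g(U-s)$ for $s<U$, extended as a constant afterwards. Near the origin,
$$\phi(m)=\tfrac12m^\top\{\nabla^2\psi(0)\}^{-1}m+O(|m|^3).\tag{22}$$
For small $\eta>0$, let $f_\eta\in\mathcal F$ be the profile whose $j$th mean is $\eta\{2\psi_j''(0)\}^{1/2}h_j$. By (11) and (22), as $\eta\to0$,
$$\eta^{-2}M_{f_\eta}(U)\to1,\qquad\eta^{-2}I_{f_\eta}(T)\to\int_0^T|h|^2 .$$
The last integral exceeds $\kappa$ for every $T>U-a$. Letting $T\downarrow U-a$ gives $\Lambda_{\mathcal F}(\kappa)\ge a/U=\Lambda_k(\kappa)$. ∎

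## S5 Proofs for Section 4

### Proof of Theorem 4.1

After an affine transformation, the baseline is $N(0,1)$. Write the profile as $N(\mu(s),w(s))$. Its divergence from the baseline is $\mu^2/2+\chi(w)$.

*Only the variance changes.* The best fitted mean in the definition of $M_f$ is then zero. So $I_f$ and $M_f$ coincide with those of the one-parameter family $N(0,w)$. The variance of $x^2$ is $2w^2$, which increases with $w$. Corollary 3.2 now gives (c) and the variance case of (a).

*Only the mean changes.* Here $I_f$ is that of the family $N(\mu,1)$, and $M_f$ is at least as large as in that family. So the limit is at most $\Lambda_1(\kappa)$.

Conversely, multiply a given mean profile by $\eta\to0$. The statistic $y=(x,x^2-1)$ has mean $(\eta\mu,O(\eta^2))$ and baseline covariance $\operatorname{diag}(1,2)$. By (11) and (22), the two versions of $M_f$ have ratio tending to one. Increasing $T$ slightly, as at the end of Section S4, shows that the limit is at least $\Lambda_1(\kappa)$.

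*Both increase.* On an interval, let $\bar\mu$ and $\bar w\ge1$ be the averages of $\mu$ and $w$. Let $V$ be the average of $(\mu-\bar\mu)^2$. With the fit $N(\bar\mu,\bar w)$, the integrand in the definition of $M_f$ has average
$$\frac{\bar\mu^2}2+\chi(\bar w)+\frac V2\Big(1-\frac1{\bar w}\Big)\ge\frac{\bar\mu^2}2+\chi(\bar w).$$
The function $\sqrt\chi$ is concave on $[1,\infty)$, by the proof of Corollary 3.2(a). Hence (21) holds with $h=(\mu/\sqrt2,\sqrt{\chi(w)})$. The upper bound $\Lambda_2(\kappa)$ follows as in Section S4.

For the lower bound, take the extremal $h$ of Section S4 with $k=2$. Put $\mu=\sqrt2\,\eta h_1$ and $w=1+2\eta h_2$, and apply (22) as before. ∎

### Proof of Theorem 4.2

By (12),
$$n\Psi^{(1)}_{t,n}=(Q_{0,t+1}-Q_{0,t})-(Q_{t,n}-Q_{t+1,n})+\log\frac{C_tC_{n-t}}{C_{t+1}C_{n-t-1}}.$$
Each bracket has absolute value at most $\max_{\theta\in\Theta}|\theta^\top y(x_{t+1})-\psi(\theta)|$. By Lemma S1(b), the last term has absolute value at most $\log C_1$. Put $Y_N=\max_{i\le N}|y(x_i)|$. Then, for all $n\le N$ and all admissible $t$,
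$$|n\Psi^{(1)}_{t,n}|\le A(1+Y_N),\qquad|n\Psi^{(2)}_{t,n}|\le2A(1+Y_N).$$
So $\zeta_{\rm D}\le N$ implies $A(1+Y_N)>\log(1/\delta')$. By (10), $|y(x_i)|$ has an exponential tail, uniformly over $\Theta$. A union bound gives the first claim.

If $\Lambda_{\mathcal F}(1)<1$, the proof of Theorem 2.1(i) shows that $\tau\le\nu+O(H)\le2\nu$ with probability tending to one. In a strict scenario $\nu=\delta^{-o(1)}$. Thus
$$P(\zeta_{\rm D}\le\tau)\le2A\nu\,\delta^{c\kappa}+o(1)\to0.\qquad∎$$

### Proof of Proposition 4.3

Take $f$ constant on unit intervals. Fix a small $\eta>0$, and let $T$ be the least integer with $I_f(T)>(1-\eta)b$. Then $T\to\infty$, and $P(\nu<\zeta<\nu+T)\to0$ by Lemma S3.

In each case we find $U$ with $M_f(U)\ge(1+\eta)b$, and Lemma S2 then completes the proof. The stated formula for $\mu_i$ gives information $O(b)$ up to our $U$, so eventually $U\le H$ by (2).

(a) Here $I_f(U)\sim c^2U^3/6$. The last two thirds of $[0,U]$ give $M_f(U)\ge(8/9-o(1))I_f(U)$. Take $U=\lfloor T/0.961\rfloor$. This suffices for small $\eta$, because $(8/9)/0.961^3>1$.

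(b) Put $r=(\log2)/\Delta$. The means are bounded and $I_f(H)\to\infty$, so $\Delta\to\infty$. Hence $I_f(T)\sim c^2(e^{2rT}-1)/(4r)$. The assumption $c^2\Delta=o(b)$ then gives $rT\to\infty$.

Take $U=T+\lfloor0.15\Delta\rfloor$, so that $I_f(U)\sim2^{0.3}I_f(T)$. The interval of length $5/(4r)$ ending at $U$ gives
$$M_f(U)\ge\Big\{\tfrac85(1-e^{-5/4})^2-o(1)\Big\}I_f(U).$$
The constant exceeds $0.8145$, and $0.8145\cdot2^{0.3}>1.002$. This suffices for small $\eta$. ∎
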